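# Boundedness of Minimizers of Higher Order Total Variation Functionals on Lipschitz Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the dimensions $n$ in which $L^2$-$TV^k$ regularization, $k\ge2$, maps bounded data to bounded minimizers on every bounded Lipschitz domain. This is the case if and only if $n\le k+1$. In these dimensions a maximum principle holds up to a constant that is independent of the regularization parameter. This covers bounded Hessian regularization of three-dimensional images. For every $n\ge k+2$ we construct a Lipschitz domain and smooth data such that, for an interval of parameters, the minimizer is unbounded near the boundary.

*Key words and phrases.* Bounded variation, bounded Hessian, $G$-norm, maximum principle, Lipschitz domain.

## 1. Introduction

We consider the regularization of data $u^\delta\in L^2(\Omega)$ by the minimizer $u_\alpha$ of

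$$\mathcal F(u):=\frac12\int_\Omega(u-u^\delta)^2+\alpha\,|D^ku|(\Omega),\qquad \alpha>0 .$$

Here

1. $\Omega\subset\mathbb R^n$ is a bounded Lipschitz domain, and
2. $|D^ku|$ is the variation measure of the $k$-th derivative, taken with the Euclidean norm.

For $k=1$ this is the functional of [RudOshFat92], and truncation gives $\|u_\alpha\|_\infty\le\|u^\delta\|_\infty$. Meyer [Mey01] described its minimizers by the $G$-norm. Pöschl & Scherzer [PoeSch08] extended this description to all orders and dimensions, and derived the structure of one-dimensional minimizers from it. For $k\ge2$ truncation is not available, and their characterization does not tell whether bounded data have a bounded minimizer.

For $n\le k$ boundedness follows from the Sobolev embedding. For $n>k\ge2$ we know of neither a proof nor a counterexample in the literature. The closest work is by Bredies, Iglesias & Mercier [BreIglMer23]. They prove boundedness for first order regularization and, in the plane, for the infimal convolution of orders one and two. In Valkonen's study of jump sets for second order models [Val17], local boundedness is a hypothesis.

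We answer the question on Lipschitz domains for every $k\ge2$ and every $n$:

- If $n\le k+1$, then $\|u_\alpha\|_\infty\le C(\Omega,k)\,\|u^\delta\|_\infty$ for all $\alpha>0$ (Theorem 4.3).
- If $n\ge k+2$, there are a Lipschitz domain, smooth data, an exponent $q<\infty$ and an interval of parameters $\alpha$ for which $u_\alpha\notin L^q(\Omega)$ (Theorem 5.1).

The singularity we construct lies at a boundary point. For $n\geq k+2$ we make no claim about smooth domains or about boundedness in the interior.

A linear analogue is the theorem of Pipher & Verchota [PipVer93] that the Agmon–Miranda maximum principle for biharmonic functions holds on all Lipschitz domains exactly when $n\le3$. Unbounded solutions of higher order elliptic equations go back to Maz'ya [Maz68]. We borrow three techniques: translation into a Lipschitz domain (Savaré [Sav98]), difference estimates for the dual field as in plasticity (see Fuchs & Seregin [FucSer00]), and hole filling (Widman [Wid71]).

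Section 2 recalls the $G$-norm characterization. Section 3 contains an interior estimate, and Section 4 the bounds up to the boundary. The counterexample is constructed in Section 5. Standard inequalities are listed in Appendix A.

**Prerequisites.** Throughout, $k\ge2$. A set is called *bocL* if it is bounded, open, connected, and locally the region above a Lipschitz graph. $\mathcal P$ is the space of polynomials of degree less than $k$. For $u\in BV^k(\Omega)$ we write

$$\mu=|D^ku|,\qquad D^ku=\nu\mu\ \text{ with }|\nu|=1,\qquad J(u)=\mu(\Omega).$$

Integrals over a set are taken over its intersection with the domain. Until the last paragraph of Section 5 we assume $n\le k+2$, so that $BV^k(\Omega)\subset L^2(\Omega)$.

## 2. G-Norm and Subgradients

**Definition 2.1.** For $g\in L^{\max\{1,n/k\}}(\Omega)$ let $\|g\|_G:=\sup\{\int g\phi: J(\phi)\le1\}$. We call $g$ a *subgradient* at $u\in BV^k(\Omega)$ if

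$$J(u+\phi)\ge J(u)+\int g\phi\qquad\text{for all }\phi\in BV^k(\Omega).\tag{2.1}$$

By homogeneity, (2.1) means $\|g\|_G\le1$ and $\int gu=J(u)$. It is therefore preserved when $u$ is multiplied by a positive number or changed by an element of $\mathcal P$. The Hahn–Banach theorem gives a tensor field $z$ with

$$|z|\le1,\qquad \int g\phi=\int z\cdot\nabla^k\phi\quad\text{for all }\phi\in W^{k,1}(\Omega).\tag{2.2}$$

**Theorem 2.2** ([PoeSch08, Example 4.11]). *The residual $u^\delta-u_\alpha$ is the $L^2$-projection of $u^\delta$ onto $\{\|\cdot\|_G\le\alpha\}$, and $(u^\delta-u_\alpha)/\alpha$ is a subgradient at $u_\alpha$.*

We write the Leibniz rule as $D^k(\eta v)=\eta D^kv+Q(\eta,v)$. Here $Q(\eta,v)$ is a sum of products of $\nabla^{k-j}\eta$ and $\nabla^jv$ with $j<k$.

The next lemma is used in both Section 4 and Section 5.

**Lemma 2.3.** *Let $\eta\in C^\infty(\mathbb R^n;[0,1])$ satisfy $|\nabla^i\eta|\le cR^{-i}$ for $1\le i\le k$, and let $0<h\le R/(2c)$. Assume that $\varphi(x)=x+h\eta(x)e_n$ maps $\Omega$ into itself, and put $\Sigma=\varphi(\Omega\cap\operatorname{supp}\nabla\eta)$. Then, for $u\in BV^k(\Omega)$,*

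$$J(u\circ\varphi)\le J(u)-\mu(\Omega\setminus\varphi(\Omega))+C(n,k,c)\,h\sum_{j=1}^kR^{j-k-1}|D^ju|(\Sigma).$$

*Proof.* The map $\varphi$ is a diffeomorphism of $\mathbb R^n$. Apply the chain rule and change variables. The term containing $D^ku$ is integrated over $\varphi(\Omega)$, with a factor that equals $1$ outside $\Sigma$ and is at most $1+Ch/R$ on $\Sigma$.

For $1\le j<k$, the coefficient of $\nabla^ju$ is a sum of products of $j$ derivatives of $\varphi$ of total order $k$. Each product contains a derivative of order at least two. It therefore vanishes outside $\operatorname{supp}\nabla\eta$ and is bounded by $ChR^{j-k-1}$. □

## 3. Interior Estimates

In this section $n=k+1$, so $n\geq3$. We first show that $\mu$ cannot concentrate where its direction $\nu$ is almost constant. We shall use

$$|\zeta-\nu|^2\le2(1-\zeta\cdot\nu)\qquad\text{for }|\zeta|\le1.\tag{3.1}$$

**Lemma 3.1.** *For $0<\beta<2$ there are $\sigma\in(0,1)$ and $C$ such that, for all $u\in BV^k(B_h)$ and all constant tensors $\zeta$ with $|\zeta|\le1$,*

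$$\mu(B_{\sigma h})\le\tfrac12\sigma^\beta\mu(B_h)+C\int_{B_h}(1-\zeta\cdot\nu)\,d\mu .$$

*Proof.* We may take $h=1$. Fix $\sigma<1/4$ and suppose that no $C$ works. Then there are $u_i,\zeta_i$ with

$$\mu_i(B_1)=1,\qquad \mu_i(B_\sigma)>\tfrac12\sigma^\beta,\qquad \int(1-\zeta_i\cdot\nu_i)\,d\mu_i\to0 .$$

Along a subsequence $\zeta_i\to\zeta$ and $\mu_i\rightharpoonup\bar\mu$. By (3.1), $|\zeta|=1$ and $D^ku_i\rightharpoonup\zeta\bar\mu$.

Fix the last $k-1$ indices of $\zeta$ so that the remaining vector $e$ is not zero. The measure $e\bar\mu$ is a limit of gradients, hence curl free. So $\bar\mu$ is invariant in the directions orthogonal to $e$. Counting disjoint translates gives $\frac12\sigma^\beta\le\bar\mu(\overline{B_\sigma})\le C(n)\sigma^{n-1}$. This is false for small $\sigma$. □

**Theorem 3.2.** *Let $n=k+1$ and $1<\beta<2$. There are $\tau>0$ and $C$, depending only on $k$ and $\beta$, with the following property. If $g$ is a subgradient at $u$, $B_r(x)\subset\Omega$ and $\|g\|_{L^{n/k}(B_r(x))}\le\tau$, then*

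$$\mu(B_s(x))\le C(s/r)^\beta\mu(B_r(x)),\qquad0<s\le r .$$

*Proof.* By iteration it suffices to find $\theta\in(0,1)$ with $\mu(B_{\theta r}(x))\le\theta^\beta\mu(B_r(x))$. The hypotheses are scale invariant. So let $B_r(x)=B_1$, $\mu(B_1)=1$ and $\tau\le1$. After subtracting a polynomial, $u$ is bounded by a constant in $W^{k-1,1}(B_1)$ and in $L^n(B_1)$.

Let $\psi_h(x)$ denote the mean of $\psi$ over $B_h(x)$. For $\frac12\le\rho\le\frac34$ and $0<h\le\frac14$ put

$$\Delta(\rho,h)=\int_{B_\rho}(1-z_h\cdot\nu)\,d\mu .$$

Let $\rho<\rho'\le\frac34$. Choose $\eta\in C_c^\infty(B_{\rho'};[0,1])$ with $\eta=1$ on $B_\rho$, and put $Q=Q(\eta,u)$. Applying (2.2) to $(1-\eta)u_i$, with the approximations $u_i$ from Appendix A, gives

$$\int g(1-\eta)u\le\int(1-\eta)\,d\mu-\int z\cdot Q .$$

Since $\int gu=J(u)$, it follows that $\int\eta\,d\mu+\int z\cdot Q\le\int g\eta u$. Moreover, (2.2) with $\phi=(\eta u)_h$ reads

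$$\int\eta\,z_h\cdot\nu\,d\mu+\int z\cdot Q_h=\int g(\eta u)_h .$$

Subtracting, and differentiating $Q_s$ with respect to $s$, we obtain

$$\Delta(\rho,h)\le\int z\cdot(Q_h-Q)+C\tau=\int_0^h\!\!\int Z_s\cdot dDQ\;ds+C\tau,$$

where

$$Z_s(x)=\frac1{|B_1|}\int_{B_1}\xi\otimes z(x-s\xi)\,d\xi .$$

Split $DQ=Q'+Q''$, where $Q'$ collects the terms containing $D^ku$. Then $|Q'|\le C\mu|_{B_{\rho'}}$, and $Q''$ is a compactly supported function with $|DQ''|(\mathbb R^n)\le C$.

The kernel $\xi$ has mean zero, which we use twice. Moving the convolution onto $Q''$ gives $|\int Z_s\cdot Q''|\le Cs$. Replacing $z(x-s\xi)$ by $z(x-s\xi)-\nu(x)$, and using (3.1) and the Cauchy–Schwarz inequality, gives $|\int Z_s\cdot dQ'|\le C\Delta(\rho',s)^{1/2}$. Hence

$$\Delta(\rho,h)\le C(\rho,\rho')\Big(\int_0^h\Delta(\rho',s)^{1/2}ds+h^2+\tau\Big).$$

We start from $\Delta\le2$ and apply this $l$ times, with radii decreasing from $\frac34$ to $\frac12$. The result is

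$$\Delta(\tfrac12,h)\le C(h^{\beta'}+\tau'),\qquad\beta'=2-2^{1-l},\quad\tau'=\tau^{2^{-l}} .$$

Fix $l$ with $\beta'>\beta$.

For $|x|<h\le\frac18$ we have $B_h\subset B_{2h}(x)$, and therefore $1-z_h(0)\cdot\nu(x)\le2^n(1-z_{2h}(x)\cdot\nu(x))$. Lemma 3.1 with $\zeta=z_h(0)$ yields

$$\mu(B_{\sigma h})\le\tfrac12\sigma^{\beta'}\mu(B_h)+C(h^{\beta'}+\tau').$$

By iteration $\mu(B_h)\le C(h^{\beta'}+\tau')$. Choose $\theta$ with $C\theta^{\beta'}\le\frac12\theta^\beta$, and then $\tau$ with $C\tau'\le\frac12\theta^\beta$. □

For $n=k+1$ and $j=0$ the kernel in (A.2) is $|x-x'|^{-1}$. Thus Theorem 3.2 with $\beta=\frac32$ gives

$$\|u\|_{L^\infty(B_r(x))}\le C\big(r^{-n}\|u\|_{L^1(B_r(x))}+r^{-1}\mu(B_{2r}(x))\big)\tag{3.2}$$

whenever $B_{2r}(x)\subset\Omega$ and $\|g\|_{L^{n/k}(B_{2r}(x))}\le\tau$.

## 4. Boundedness of Minimizers for $n\le k+1$

We say that $\Omega$ has *$\Lambda$-charts* if, for every $x_0\in\partial\Omega$, the set $\Omega\cap B_4(x_0)$ equals $\{x_n>b(x')\}\cap B_4(x_0)$ in suitable Cartesian coordinates, with $b$ being $\Lambda$-Lipschitz. All sufficiently large dilates of a bocL set have $\Lambda$-charts with one and the same $\Lambda$.

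**Theorem 4.1.** *Let $n=k+1$, let $\Omega$ have $\Lambda$-charts, and let $g$ be a subgradient at $u$. If*

$$\|u\|_{L^1(B_7(x))}+\mu(B_7(x))+\|g\|_{L^{n/(n-2)}(B_7(x))}\le K,$$

*then $|u|\le C(k,\Lambda,K)$ almost everywhere in $\Omega\cap B_1(x)$.*

*Proof.* By Appendix A, the $W^{k-1,1}$-norm of $u$ and the $L^{n/2}$-norm of $\nabla u$ on $B_6(x)$ are bounded. Since $n/(n-2)>n/k$, there is $r_0=r_0(k,\Lambda,K)$ such that the condition on $g$ in (3.2) holds for all centers in $B_1(x)$ and all $r\le r_0$. We decrease $r_0$ as needed below.

Let $x_1\in\Omega\cap B_1(x)$ and $r=\frac14\operatorname{dist}(x_1,\partial\Omega)$. If $r\ge r_0$, then (3.2) with radius $r_0$ bounds $u$ near $x_1$. Otherwise, again by (3.2), it suffices to show

$$\mu(B_{2r}(x_1))\le Cr,\qquad\|u\|_{L^1(B_r(x_1))}\le Cr^n.\tag{4.1}$$

Use the chart at a nearest boundary point $x_0$, and put

$$\Gamma_h=B_1(x_0)\cap\{0<x_n-b(x')<h\}.$$

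Then $B_{2r}(x_1)\subset\Gamma_{Cr}\cap B_{1/2}(x_0)$. We apply Lemma 2.3 with $\eta\in C_c^\infty(B_3(x_0))$ equal to $1$ on $B_2(x_0)$. For small $h$ we have $\varphi(\Omega)\subset\Omega\setminus\Gamma_h$, and

$$\Big|\int g\,(u\circ\varphi-u)\Big|\le Ch\,\|g\|_{L^{n/(n-2)}(B_3(x_0))}\|\nabla u\|_{L^{n/2}(B_3(x_0))}.$$

So (2.1) gives $\mu(\Gamma_h)\le Ch$. This proves the first half of (4.1).

On an interval of length one, $\sup|\psi|\le\|\psi\|_1+|D\psi|$. Applied on vertical segments, this gives $\|\nabla^ju\|_{L^1(\Gamma_h)}\le Ch$ for $j<k$. Let $v=\tilde\eta u$, where $\tilde\eta\in C_c^\infty(B_1(x_0))$ equals $1$ on $B_{1/2}(x_0)$. Then $|D^kv|(\Gamma_h)\le Ch$.

We now use that the boundary has dimension $k$. For a compactly supported Lipschitz function $\psi$ on $\mathbb R^k$, integration along rays gives

$$|\psi(0)|\le C\int\frac{|\nabla\psi|}{|y|^{k-1}},\qquad\int\frac{|\psi|}{|y|^{i}}\le\frac1{k-i}\int\frac{|\nabla\psi|}{|y|^{i-1}}\quad(1\le i<k).$$

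If $v$ is smooth, we apply these inequalities in turn to the restrictions of $v,\nabla v,\dots,\nabla^{k-1}v$ to the graph of $b+s$. Only the first derivative of $b$ occurs, and we get

$$|v(x',b(x')+s)|\le C\int_{\mathbb R^k}|\nabla^kv|(y,b(y)+s)\,dy .$$

Integration over $B_r(x_1)$ gives $\|v\|_{L^1(B_r(x_1))}\le Cr^{n-1}|D^kv|(\Gamma_{Cr})$. Only graphs with $s\ge r$ are involved, so the estimate extends to our $v$ by mollification. This proves the second half of (4.1). □

**Corollary 4.2.** *Let $n=k+1$ and let $\Omega$ be bocL. If $u$ has a subgradient in $L^{n/(n-2)}(\Omega)$, then $u$ is bounded, and it is locally Hölder continuous in $\Omega$ with every exponent less than $1$.*

*Proof.* Boundedness follows from Theorem 4.1 after a dilation. By Theorem 3.2 and (A.3), $\inf_{p\in\mathcal P}\|u-p\|_{L^1(B_s(x))}\le Cs^{n+\beta-1}$ locally uniformly. By Campanato's criterion [Cam64] this implies Hölder continuity with exponent $\beta-1$. □

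The corollary applies to every minimizer of $\int|u-u^\delta|+\alpha J(u)$ with $u^\delta\in L^1(\Omega)$, since such a minimizer has a subgradient bounded by $1/\alpha$.

To obtain constants independent of $\alpha$, put

$$\omega(\ell)=\sup_{x\in\Omega}\ \inf_{p\in\mathcal P}\|u^\delta-p\|_{L^\infty(\Omega\cap B_\ell(x))}.$$

**Theorem 4.3.** *Let $n\le k+1$ and let $\Omega$ be bocL. There are $C$ and $\ell_0>0$, depending only on $\Omega$ and $k$, such that for all $u^\delta\in L^\infty(\Omega)$ and $\alpha>0$*

$$\|u_\alpha\|_\infty\le C\|u^\delta\|_\infty,\tag{4.2}$$

$$\|u_\alpha-u^\delta\|_\infty\le C\big(\omega(\ell)+\alpha\ell^{-k}\big),\qquad0<\ell\le\ell_0.\tag{4.3}$$

*In particular, if $u^\delta\in C(\overline\Omega)$, then $u_\alpha\to u^\delta$ uniformly as $\alpha\to0$.*

*Proof.* Choose $\ell_0$ and $\Lambda$ such that $(8/\ell)\Omega$ has $\Lambda$-charts for all $\ell\le\ell_0$. In (4.3) we may assume $\omega(\ell)\le\alpha\ell^{-k}$. Otherwise we replace $\ell$ by the smaller number $(\alpha/\omega(\ell))^{1/k}$.

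Dilate by $8/\ell$, and divide data and minimizer by $\alpha(8/\ell)^k$. We are reduced to a domain with $\Lambda$-charts, $\alpha=1$ and $\omega(8)<1$. We write $u=u_\alpha$, and must bound the subgradient $g=u^\delta-u$.

The numbers $X=\sup_{x\in\Omega}\mu(B_1(x))$ and $Y=\sup_{x\in\Omega}\int_{B_1(x)}g^2$ are finite. Given $x\in\Omega$, choose $p\in\mathcal P$ with $|u^\delta-p|\le1$ on $B_8(x)$, and put $v=u-p$. On this ball $|v+g|\le1$.

Let $\eta\in C_c^\infty(B_2(x);[0,1])$ equal $1$ on $B_1(x)$. From (2.1) with $\phi=-\eta v$ we get

$$\int\eta\,d\mu\le\int|Q(\eta,v)|+\int\eta gv\le\int|Q(\eta,v)|-\frac12\int\eta g^2+C.$$

By (A.1) and a covering argument, $X+Y\le C\varepsilon X+C_\varepsilon(1+Y^{1/2})$ for every $\varepsilon>0$. Hence $X+Y\le C$, and so $\|v\|_{L^1(B_8(x))}+\mu(B_8(x))\le C$.

If $n\le k$, the Sobolev embedding bounds $v$ on $B_1(x)$. If $n=k+1$, it bounds $v$, and thus $g$, in $L^n(B_7(x))$. Since $n\ge n/(n-2)$, Theorem 4.1 then bounds $v$ on $B_1(x)$. In both cases $|g|\le C$, which is (4.3).

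For (4.2) normalize $\|u^\delta\|_\infty=1$. If $\alpha\le\ell_0^k$, use (4.3) with $\ell=\alpha^{1/k}$. If $\alpha>\ell_0^k$, then $\mathcal F(u_\alpha)\le\mathcal F(0)$ bounds $\|u_\alpha\|_2+J(u_\alpha)$. The embedding and Theorem 4.1, with $g=(u^\delta-u_\alpha)/\alpha$, conclude the proof as before. □

## 5. Unbounded Minimizers for $n\ge k+2$

**Theorem 5.1.** *Let $k\ge2$ and $n\ge k+2$. There exist a bocL set $\Omega\subset\mathbb R^n$, data $u^\delta\in C^\infty(\overline\Omega)$, an exponent $q<\infty$ and a nonempty open interval of parameters $\alpha$ for which $u_\alpha\notin L^q(\Omega)$.*

The domain is a self-similar chain of levers. In each cell two blocks carry different, almost constant values of $u$. A third block, the lever, is joined to them by $k$ thin pins. On the lever $u$ must almost agree with the interpolation polynomial of the values at the pins. Extrapolation produces a larger difference, which drives the next, smaller cell.

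Let $n=k+2$ and write $x=(y,t)\in\mathbb R^{k+1}\times\mathbb R$. In this section $|y|$ is the maximum norm, and $\|p\|$ is the maximum of a polynomial $|p|$ on the unit ball.

We choose four parameters, in this order:

- $\vartheta\in(0,1)$ small,
- $\epsilon$ small, with $1/\epsilon\in\mathbb N$,
- $R$ large,
- $\lambda\le\epsilon^2$ small.

Constants $C$ may depend on $k$ and $\vartheta$, and constants $C_\epsilon$ also on $\epsilon$. Constants $C_0$ depend on $k$ only. None of them depends on $R$ or $\lambda$.

**The domain.** Put $\xi_1=2$ and $\xi_l=-l$ for $2\le l\le k$. Let $\pi=\pi(y_1)$ be the polynomial of degree $k-1$ with $\pi(\xi_1)=1$ and $\pi(\xi_l)=0$ for $2\le l\le k$. Since $k\ge2$, we can fix $\xi_0\le-k-2$ with $|\pi(\xi_0)|\ge3$. Set

$$m=|\xi_0|+2,\qquad W=1/\lambda,\qquad T=(W-m)/\vartheta,$$

$$w(t)=m+\vartheta t,\qquad\gamma(t)=\lambda\Big(1-\frac t{2T}\Big),$$

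and $\epsilon_0=2m\lambda$, $\epsilon_1=\dots=\epsilon_k=\epsilon$. For $0\le t\le T$ let $U_t$ be the union of the boxes

$$\begin{aligned}
A_t&=\{|y|<w(t),\ y_1<-1-\gamma(t),\ y_2<-\gamma(t)\},\\
B_t&=\{|y|<w(t),\ y_1>1+\gamma(t),\ y_2<-\gamma(t)\},\\
L_t&=\{|y|<m-\gamma(t),\ y_2>\gamma(t)\},\\
P^l_t&=\{|y-\xi_le_1|<\epsilon_l-\gamma(t)\},\qquad0\le l\le k .
\end{aligned}$$

Let $A,B,L,P^l,U$ be the subsets of $\{0<t\le T\}$ with these sections. The sets $A,B,L,P^l$ are convex. The pin $P^1$ joins $L$ to $B$, and each of the other $P^l$ joins $L$ to $A$. Define the similarity

$$S(y,t)=\big(\xi_0e_1+\lambda(y_2,y_1,y_3,\dots,y_{k+1}),\ \lambda(t-T)\big)$$

and the sets

$$\Omega^\infty=\bigcup_{j\in\mathbb Z}S^jU,\qquad\Omega^s=\Omega^\infty\cap\{t<s\},\qquad\Omega=\Omega^1 .$$

The map $S$ takes height $T$ to height $0$. It maps $A_T$ into $A_0$, $B_T$ into $L_0$, and the rest of $U_T$ into $P_0^0$. Within a cell, every face moves outward with speed at least $\min\{\vartheta,\lambda/(2T)\}$ as $t$ increases. Consequently $\Omega^\infty$ is open and contains a fixed upward cone at each of its points. It lies in $\{t>-2/\vartheta\}$, so it is the region above a Lipschitz graph.

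Near a boundary point at height $1$, the set $\Omega$ is one convex set or the union of two overlapping convex sets. Such a set is star-shaped with respect to a ball, so the boundary is Lipschitz there too. Every point is joined vertically to the connected set $U\cap\{t<1\}$. Thus $\Omega$ is bocL.

**A comparison function.** For $p,\tilde p\in\mathcal P$ put $p^{(1)}=\tilde p$ and $p^{(l)}=p$ for $l\ne1$. Fix $\chi\in C_c^\infty(\{|y|<2\})$ with $\chi=1$ for $|y|\le1$. On $U_T\times\mathbb R\supset\Omega^T$ define $V=V[p,\tilde p]$ to be $p$ over $A_T$, $\tilde p$ over $B_T$, $p^{(l)}$ over $P_T^l$, and

$$V=\pi+\sum_{l=0}^k\chi\Big(\frac{y-\xi_le_1}{\epsilon_l}\Big)(p^{(l)}-\pi)\qquad\text{over }L_T .$$

These definitions agree on the overlaps.

Let $1\le s\le T$. Suppose that $p$, $\tilde p-1$ and all their derivatives are bounded by $\delta$ on $\{|y|\le m,\ -2/\vartheta\le t\le s\}$. Then

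$$|D^kV|(\Omega^s)\le C\epsilon(\epsilon+\delta)s,\qquad\sum_{j<k}\|\nabla^jV\|_{L^1(\Omega^s\cap\{|y|<m\})}\le C(1+\delta)s.\tag{5.1}$$

Indeed, $\nabla^kV$ vanishes outside the supports of the cutoffs. For $l\ge1$, the choice of $\pi$ gives $|\nabla^kV|\le C(\epsilon+\delta)\epsilon^{-k}$ on sections of volume $C\epsilon^{k+1}$. For $l=0$ we have $|\nabla^kV|\le C(1+\delta)\lambda^{-k}$ on sections of volume $C\lambda^{k+1}$, and $\lambda\le\epsilon^2$. It is here that the dimension $k+2$ is needed. The second estimate follows in the same way.

**The amplitude.** For $u\in BV^k(\Omega)$ let $p_A,p_B,p_L$ be the averaged Taylor polynomials (Appendix A) on the parts of $A,B,L$ below height $1$. We use fixed averaging balls of radius $\frac14$, the one for $L$ lying in $\{y_2>1\}$. Define

$$a(u)=(p_L-p_A)(o),\qquad o=S(0)=(\xi_0e_1,-\lambda T).$$

Note that $\lambda T\le1/\vartheta$.

**Lemma 5.2.** *For $u\in BV^k(\Omega)$ we have $\|p_L-p_A\|\le C_\epsilon J(u)$ and*

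$$|a(u)-\pi(\xi_0)|\le C\big(\epsilon^{-1}J(u)+\|p_A\|+\|p_B-1\|\big).$$

*Proof.* Let $2\le l\le k$, and cut $P^l\cap\{t<1\}$ into pieces $H$ of height $\epsilon$. Both $H\cap A$ and $H\cap L$ contain a ball of radius comparable to $\epsilon$. Comparing $p_A$ and $p_L$ with the polynomial $p_H$ gives

$$\epsilon^n\sup_H|p_L-p_A|\le C\big(\epsilon^k\mu(H)+\|u-p_A\|_{L^1(H\cap A)}+\|u-p_L\|_{L^1(H\cap L)}\big).$$

By (A.5) the right-hand sides sum to at most $C\epsilon^kJ(u)$. This proves the first assertion, and also

$$\int_0^1|p_L-p_A|(\xi_le_1,t)\,dt\le C\epsilon^{-1}J(u).$$

The same estimate holds for $l=1$ with $p_B$ in place of $p_A$.

A polynomial in $(y_1,t)$ of degree less than $k$ is determined by its values on these $k$ vertical segments. Apply this to the restriction of $p_L-\pi$ to the $(y_1,t)$-plane, which contains $o$. The second assertion follows. □

We call $v\in BV^k(\Omega)$ *almost minimal* if

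$$J(v)\le J(v+\phi)+R^{-1}J(\phi)\qquad\text{for all }\phi\in BV^k(\Omega)\text{ vanishing on }\{t>0\}.\tag{5.2}$$

This property passes to multiples of $v$, to $v+p$ with $p\in\mathcal P$, and to $(v\circ S)|_\Omega$.

**Lemma 5.3.** *The parameters can be chosen so that the following holds. If $v$ is almost minimal, $a(v)\ne0$ and $J(v)\le\epsilon|a(v)|$, then $v_1=(v\circ S)|_\Omega$ satisfies*

$$|a(v_1)|\ge2|a(v)|,\qquad J(v_1)\le\epsilon|a(v_1)| .$$

*Proof.* Normalize $v$ so that $a(v)=1$ and its polynomial $p_A$ is zero. We work with $u=v\circ S$ on $S^{-1}\Omega=\Omega^{T+W}$. There (5.2) holds for all $\phi$ vanishing on $\{t>T\}$. Put $E(s)=\mu(\Omega^s)$. By scaling, $E(T+W)\le\epsilon W^2$.

*Step 1. Polynomials along the two blocks.* Let $w_i=W(1+\vartheta)^{-i}$, and let $N$ be the last index with $w_N\ge R$. Then $w_N\le2R$ and $N+1\le C\log W$. Define $t_i$ by $w(t_i)=w_i$, so that $t_0=T$, $t_i\le w_i/\vartheta$ and $t_i-t_{i+1}=w_{i+1}$. Put

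$$Z_i=\Omega^\infty\cap\{t_{i+1}<t<t_i\},\qquad E_i=E(t_i).$$

For $0\le i\le N$, the sets $A\cap Z_i$ and $B\cap Z_i$ are convex of size $w_i$, with shape constants independent of $\vartheta$. Let $p_A^i,p_B^i$ be the polynomials of $u$ on them.

For $i=-1$ put $w_{-1}=W$, $E_{-1}=E(T+W)$, $p_A^{-1}=0$ and $p_B^{-1}=p_L\circ S$, where $p_L$ belongs to $v$. Then $p_B^{-1}(0)=1$, and Lemma 5.2 gives $|\nabla^jp_B^{-1}(0)|\le C_\epsilon W^{-j}$.

By (A.4),

$$|\nabla^j(p_A^i-p_A^{i-1})(0)|\le Cw_i^{-2-j}E_{i-1},$$

and likewise for $B$. For $i\ge1$ we compare through the convex set $A\cap\{t_{i+1}<t<t_{i-1}\}$. For $i=0$ we use $A_{t_1}\times(t_1,T+W)$.

Define

$$\delta_i=\sum_{j=0}^{k-1}w_i^j\big(|\nabla^jp_A^i(0)|+|\nabla^j(p_B^i-1)(0)|\big),$$

and let $\delta_i'$ be the same sum without the term $j=0$. Telescoping gives

$$\delta_i\le C_\epsilon\frac{w_i}W+C\sum_{l=-1}^{i-1}\frac{E_l}{w_l^2},\qquad\delta_i'\le C_\epsilon\frac{w_i}W+Cw_i\sum_{l=-1}^{i-1}\frac{E_l}{w_l^3}.\tag{5.3}$$

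With $V_i=V[p_A^i,p_B^i]$, estimate (5.1) gives

$$F_i:=|D^kV_i|(\Omega^{t_i})\le C\epsilon(\epsilon+\delta_i)w_i.\tag{5.4}$$

*Step 2. Hole filling.* On $K_i=Z_i\cap\{|y|<m\}$ we claim

$$\sum_{j<k}\|\nabla^j(u-V_i)\|_{L^1(K_i)}\le C_\epsilon\big(\mu(Z_i)+F_i\big).\tag{5.5}$$

On the parts of $K_i$ in $A$ and $B$ this is (A.5). For a box $H$ of diameter at most $C$ and a subset $H'$ of positive measure, Poincaré's inequality gives

$$\|\psi\|_{L^1(H)}\le C\frac{|H|}{|H'|}\big(\|\psi\|_{L^1(H')}+|D\psi|(H)\big).$$

We use this in each horizontal section, for $\psi=\nabla^j(u-V_i)$ with $j=k-1,\dots,0$, and integrate in $t$. First take $H=P_t^l$ and $H'=P_t^l\cap(A_t\cup B_t)$, where the volume ratio is at most $C$. Then take $H=L_t$ and $H'=L_t\cap P_t^1$, where it is at most $C_\epsilon$. This proves (5.5).

Let $\eta(t)$ decrease from $1$ to $0$ within the middle third of $(t_{i+1},t_i)$, with $|\eta^{(j)}|\le C_0w_i^{-j}$ for $j\le k$. Insert $\phi=\eta(V_i-u)$ in (5.2). Since $R\ge2$,

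$$E_{i+1}\le\int\eta\,d\mu\le3F_i+3\int|Q(\eta,u-V_i)| .$$

By (A.3) on the two blocks and (5.5) on $K_i$, the last integral is at most $(C_0+C_\epsilon/w_i)(\mu(Z_i)+F_i)$. For $R\ge C_\epsilon$ we get $E_{i+1}\le C_0(E_i-E_{i+1}+F_i)$, and hence

$$E_{i+1}\le\kappa E_i+F_i,\tag{5.6}$$

where $\kappa<1$ depends only on $k$. We now fix $\vartheta$ so that $\kappa(1+\vartheta)^3<1$.

*Step 3. Solving the recursion.* Let $M=\sum_{l=-1}^NE_l/w_l^2$. Its first two terms are at most $\epsilon$ each. Divide (5.6) by $w_{i+1}^2$ and sum over $0\le i<N$. Using (5.3), (5.4) and $\sum_{i\le N}1/w_i\le C$, we find

$$M\le C\epsilon+C\epsilon M+C_\epsilon W^{-1}\log W .$$

For small $\epsilon$, and then small $\lambda$, this gives $M\le C\epsilon$. Therefore $F_i\le C\epsilon^2w_i+C_\epsilon w_i^3/W$. Since $\kappa^iE_0\le w_i^3/W$, iteration of (5.6) yields

$$E_i\le C\epsilon^2w_i+C_\epsilon w_i^3/W,\qquad-1\le i\le N .$$

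Inserting this in (5.3) gives $w_N\delta_N'\le C\epsilon^2+C_\epsilon R^2W^{-1}\log W$. If $\lambda$ is small in terms of $\epsilon$ and $R$, we conclude

$$E_N+F_N\le C\epsilon^2w_N,\qquad\delta_N\le C\epsilon,\qquad w_N\delta_N'\le C\epsilon^2.\tag{5.7}$$

*Step 4. The energy at the bottom of the cell.* We show that

$$\sum_{j=1}^kw_N^{j-k-1}|D^ju|(Z_N)\le C\epsilon^2.\tag{5.8}$$

The term $j=k$ is covered by (5.7). Let $1\le j<k$. By (A.3) and $n=k+2$, the two blocks contribute at most $C(E_N/w_N+w_N\delta'_N)$. By (5.1), (5.5) and (5.7), the set $K_N$ contributes at most $C_\epsilon/w_N$. So (5.8) holds once $R\ge C_\epsilon\epsilon^{-2}$.

Apply Lemma 2.3 on $\Omega^{T+W}$, at scale $w_N$, with the cutoff $\eta$ of Step 2 for $i=N$. Take $h=s+2/\vartheta$ with $s\ge1$, assuming first that $h$ is small enough for that lemma. Then $\Sigma\subset Z_N$, and the range of $\varphi$ on $\Omega^{T+W}$ misses $\Omega^s$. Hence

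$$J(u\circ\varphi)\le J(u)-E(s)+C\epsilon^2s .$$

Since $u\circ\varphi=u$ near and above height $t_N$, this also gives $J(u\circ\varphi-u)\le2E_N+C\epsilon^2s$. Now (5.2) and $E_N\le C\epsilon^2R$ imply

$$E(s)\le C\epsilon^2s.\tag{5.9}$$

If $s\le t_N$ and $h$ is too large for Lemma 2.3, then $w_N\le Cs$, and (5.9) follows from (5.7). Thus (5.9) holds for all $1\le s\le t_N$.

*Step 5. Amplification.* Consider the polynomials of $u$ on the convex sets $A\cap\{t<s\}$ for $s=1,2,4,\dots$ below $t_N$, then for $s=t_N$, and finally on $A\cap Z_N$. By (A.4) and (5.9), consecutive ones differ in norm by at most $C\epsilon^2/s$. The same holds for $B$. So the polynomials of $v_1=u|_\Omega$ satisfy

$$\|p_A\|+\|p_B-1\|\le C\epsilon^2+C\delta_N\le C\epsilon .$$

Also $J(v_1)=E(1)\le C\epsilon^2$. Lemma 5.2 gives $|a(v_1)|\ge3-C\epsilon$. Both assertions follow for small $\epsilon$. □

*Proof of Theorem 5.1.* Fix the parameters from Lemma 5.3. By Appendix A there is $u^\delta\in C_c^\infty(\Omega\cap\{t>0\})$ with

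$$\int u^\delta u=a(u)\qquad\text{for all }u\in BV^k(\Omega).$$

Since $a$ vanishes on $\mathcal P$, the number $\alpha_*=\|u^\delta\|_G$ is finite. The function $V=V[0,1]$ has $a(V)=\pi(\xi_0)$ and $J(V)\le C\epsilon^2$. Hence $\alpha_*\ge2/\epsilon$, provided $\epsilon$ was chosen small enough.

Let $\alpha_*/2<\alpha<\alpha_*$. By Theorem 2.2,

$$0<\|u_\alpha\|_2\le\Big(1-\frac\alpha{\alpha_*}\Big)\|u^\delta\|_2,\qquad a(u_\alpha)=\|u_\alpha\|_2^2+\alpha J(u_\alpha).$$

So $a(u_\alpha)>0$ and $J(u_\alpha)\le\epsilon\,a(u_\alpha)$.

If $\phi$ vanishes on $\{t>0\}$, then $\int u^\delta\phi=0$ and $\|\phi\|_2\le C(\Omega)J(\phi)$. Thus (2.1) gives

$$J(u_\alpha)\le J(u_\alpha+\phi)+\alpha^{-1}C(\Omega)\|u_\alpha\|_2\,J(\phi).$$

It follows that $u_\alpha$ is almost minimal for all $\alpha<\alpha_*$ close enough to $\alpha_*$. For these $\alpha$, Lemma 5.3 can be iterated, and

$$2^ja(u_\alpha)\le|a(u_\alpha\circ S^j)|\le\lambda^{-jn/q}\,\|u^\delta\|_{q/(q-1)}\,\|u_\alpha\|_q,\qquad j=1,2,\dots$$

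Choose $q$ with $\lambda^{-n/q}<2$. Then $\|u_\alpha\|_q=\infty$.

For $n>k+2$ take the bocL set $\Omega\times(0,1)^{n-k-2}$, and extend the data constantly in the new variables. The functional on the product is at least the integral of the functionals of the slices, with equality for functions that do not depend on the new variables. Its unique minimizer is therefore the constant extension of $u_\alpha$. □

## Appendix A. Functions of Bounded Variation

$BV^k(\Omega)$ consists of the functions in $W^{k-1,1}(\Omega)$ whose $k$-th derivative is a finite measure. Let $\Omega$ be bocL. Every $u\in BV^k(\Omega)$ is a $W^{k-1,1}$-limit of functions $u_i\in W^{k,1}(\Omega)$ with $J(u_i)\to J(u)$. Moreover, $J$ is an equivalent norm on $BV^k(\Omega)/\mathcal P$. For both facts see [BreHol20]. The inequalities below pass from $W^{k,1}$ to $BV^k$ by approximation.

**Embedding and interpolation** [AdaFou03, Chapters 4 and 5]. Let $\Omega$ have $\Lambda$-charts, so that it satisfies a uniform cone condition. For concentric balls with $r\le7$ and every $\varepsilon>0$,

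$$\sum_{j<k}\|\nabla^ju\|_{L^1(B_r)}\le\varepsilon\mu(B_{r+1})+C_\varepsilon\|u\|_{L^1(B_{r+1})}.\tag{A.1}$$

The quantity $\mu(B_{r+1})+\|u\|_{L^1(B_{r+1})}$ controls $u$ in $L^\infty(B_r)$ if $n\le k$. If $n>k$, it controls $\nabla^ju$ in $L^{n/(n-k+j)}(B_r)$ for $j<k$. The constants depend on the domain only through $\Lambda$.

**Averaged Taylor polynomials** [BreSco08, Sections 4.1 and 4.2]. A convex open set $H$ has *size* $r$, with shape constant $c$, if it has diameter at most $cr$ and contains a ball of radius $r/c$. Averaging Taylor polynomials over this ball defines $p_H\in\mathcal P$. The map $u\mapsto p_H$ is linear and reproduces $\mathcal P$. Each value $p_H(x)$ is the integral of $u$ against a smooth function supported in the ball, and $\sup_H|p_H|\le Cr^{-n}\|u\|_{L^1(H)}$.

For $j<k$ and almost every $x\in H$,

$$|\nabla^j(u-p_H)(x)|\le C\int_H|x-x'|^{k-j-n}\,d\mu(x'),\tag{A.2}$$

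with $C=C(n,k,c)$. We use three consequences.

First, integration over $H$ gives

$$\|\nabla^j(u-p_H)\|_{L^1(H)}\le Cr^{k-j}\mu(H).\tag{A.3}$$

Second, let $H$ and $H'$ have size $r$, and let $H\cap H'$ contain a ball of radius comparable to $r$. By (A.3) and the equivalence of norms on $\mathcal P$, at all points within a fixed multiple of $r$ from $H$,

$$|\nabla^j(p_H-p_{H'})|\le Cr^{k-n-j}\mu(H\cup H').\tag{A.4}$$

Third, let $n=k+2$ and $x=(y,t)$. Integrating the kernel in (A.2) over $t\in\mathbb R$ gives at most $C|y-y'|^{-1-j}$. Integrating this over $\{|y-y_0|<\rho\}\subset\mathbb R^{k+1}$ gives, for all $y_0$ and all $\rho>0$,

$$\|\nabla^j(u-p_H)\|_{L^1(H\cap\{|y-y_0|<\rho\})}\le C\rho^{k-j}\mu(H).\tag{A.5}$$
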